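\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Jb}{\overline{J}}

\title{Concentration of Stratonovich currents\\
from forward and backward martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

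\begin{document}
\maketitle

\begin{abstract}
Bebon, Godec and Rohde recently bounded the tails of the current
$\Jb_t=\frac1t\int_0^tU(X_s)\circ\dd X_s$ at every finite time. In their
setting $X$ is a possibly non-reversible diffusion on $\R^d$ with Lipschitz
drift, constant non-degenerate noise and a smooth positive invariant density.
The initial law has a square-integrable density with respect to the invariant
law, and $U$ is a bounded $C^1$ field whose current has a finite stationary
mean. We give a short proof of their theorem, with the same rate and prefactor.
On paths that stay in a ball, the exponential of the current is dominated, up to
the desired constant, by the geometric mean of two exponential supermartingales,
one running forward and one backward in time. One Cauchy--Schwarz inequality
then gives the bound. No Feynman--Kac semigroup or tilted generator is needed.
Under a Poincar\'e inequality, and when the local mean of the current is
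bounded, their two explicit sub-gamma bounds follow from a single elementary
estimate.
\end{abstract}

\section{Introduction}

\subsection{Motivation: Finite-time tails of currents}

Work, heat and displacement along a diffusing path are Stratonovich integrals
$J_t(U)=\int_0^tU(X_s)\circ\dd X_s$. To attach an error bar to the time average
$\Jb_t=J_t(U)/t$, one needs a tail bound that holds at the time actually
observed and allows a non-stationary start. Bebon, Godec and Rohde \cite{BGR}
proved such a bound, and physical applications are given in \cite{BG}.

Their proof studies the Feynman--Kac semigroup weighted by $\e^{kJ_t(U)}$. Its
generator is a non-self-adjoint operator, which is identified, symmetrized in
$L^2(\mu)$ and shifted so that the Lumer--Phillips theorem applies. We show that
this operator can be left out altogether. We use instead the fact that a current
changes sign when the path is run backward.

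\subsection{Preview of proof strategy and main results}

Let $X$ have generator $b\cdot\nabla+\nabla\cdot D\nabla$ and invariant law
$\mu=p\,\dd x$, and put
\[
v=b-D\nabla\log p,\qquad W=v\cdot U,\qquad Q=U\cdot DU,\qquad V_k=kW+k^2Q .
\]
Let $\Lambda(k)$ be the supremum of
$\int(V_kf^2-\nabla f\cdot D\nabla f)\,\dd\mu$ over test functions with
$\int f^2\,\dd\mu=1$. All the tail bounds come from the estimate
\begin{equation}\label{eq:goal}
\E^\nu\bigl[\e^{kJ_t(U)}\bigr]\le N_\nu\,\e^{t\Lambda(k)},
\qquad N_\nu=\|\dd\nu/\dd\mu\|_{L^2(\mu)},
\end{equation}
which we prove in two steps.

\subsubsection*{A geometric mean of two supermartingales}
Each vector field $F$ has an exponential supermartingale along the stationary
path, with terminal value $Z(F)$, and another along the reversed path, with
terminal value $\widehat Z(F)$. The current enters them with opposite signs. If
the same field $\xi$ is added in both, its stochastic integral cancels:
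\begin{equation}\label{eq:identity}
\sqrt{Z(\xi+kU)\,\widehat Z(\xi-kU)}
=\exp\Bigl(kJ_t(U)-\int_0^t(\delta\xi+\xi\cdot D\xi+V_k)(X_s)\,\dd s\Bigr).
\end{equation}
Here $\delta\xi=p^{-1}\nabla\cdot(pD\xi)$. By Cauchy--Schwarz, the left side has
$\PP^\nu$-mean at most $N_\nu$.

\subsubsection*{Choosing the free field}
On any ball, the logarithmic gradient $\xi$ of a principal eigenfunction makes
the integrand in \eqref{eq:identity} at most $\Lambda(k)$. Letting the ball grow
gives \eqref{eq:goal}.

\subsubsection*{Summary of main results}
We assume a Lipschitz drift, constant non-degenerate noise, a smooth positive
$p$, a bounded $C^1$ field $U$, and $N_\nu<\infty$. We reprove the following
results of \cite{BGR} with unchanged constants.
\begin{itemize}
\item If the stationary mean $m=\E^\mu[\Jb_t]$ exists, then
$\PP^\nu(\Jb_t-m\ge a)\le N_\nu\e^{-tI(m+a)}$ for all $t,a>0$, where $I$ is the
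Legendre transform of $\Lambda$ (Theorem~\ref{thm:main}). This is the main
theorem, \cite[Theorem~4.2]{BGR}. Under detailed balance it gives a sub-Gaussian
bound (Corollary~\ref{cor:db}).
\item If a Poincar\'e inequality holds and $W$ is bounded, then the explicit
bounds of \cite[Theorems~5.2 and~5.3]{BGR} hold (Theorem~\ref{thm:explicit}),
as does their bound on the variance (Corollary~\ref{cor:var}).
\end{itemize}
The same statements hold on a torus, and in a smooth bounded domain with
conormal reflection (Proposition~\ref{prop:bounded}).

\paragraph{Relation to previous work.}
The statements above are due to \cite{BGR}, and theirs is the only earlier proof
that we know. It follows the method that Wu \cite{Wu00} introduced for ordinary
time integrals $\int_0^tV(X_s)\,\dd s$. For such integrals see also
\cite{Lezaud,CG} and the recent resolvent approach of Zhu \cite{Zhu}. Currents
of jump processes are treated in \cite{BS}.

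Our tools are classical. The forward--backward decomposition is due to Lyons and
Zheng \cite{LZ}, and Wu \cite{Wu99} developed it for non-reversible processes.
Estimating the two martingales separately is a standard device for symmetric
processes. See Takeda \cite{Takeda} and, closest to our argument, the work on
exponential functionals by Lunt, Lyons and Zhang \cite{LLZ} and by Chen,
Fitzsimmons, Kuwae and Zhang \cite{CFKZ}. The case $v=0$, $\xi=0$ of
\eqref{eq:identity} is an instance of that device. Expressing a principal
eigenvalue through positive test functions is also an old idea; see \cite{DV}.
What we add is the use of one free field $\xi$ in both martingales, which yields
exactly $\Lambda(k)$ and $N_\nu$ without reversibility. The estimate in
Lemma~\ref{lem:poincare} goes back to \cite{Lezaud,CG}.

\paragraph{Organization of the manuscript.}
Section~\ref{sec:setup} gives the setting and two classical facts, neither of
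which involves currents. Section~\ref{sec:fb} proves \eqref{eq:goal}, and
Section~\ref{sec:general} deduces the main theorem. The explicit bounds are in
Section~\ref{sec:poincare}. No result of \cite{BGR} is used.

\section{Setup: dynamics and additive functionals}\label{sec:setup}

\subsection{Underlying Markov dynamics}

\begin{assumption}[Dynamics]\label{ass}
The following hold.
\begin{enumerate}
\item The process solves $\dd X_s=b(X_s)\,\dd s+\sigma\,\dd B_s$ on $\R^d$. Here
$B$ is a Brownian motion, $b$ is Lipschitz, $\sigma$ is constant, and
$D=\frac12\sigma\sigma^\top$ is positive definite.
\item There is an invariant probability measure $\mu=p\,\dd x$ with $p$ smooth
and strictly positive.
\item The initial law satisfies $\nu\ll\mu$ and
$N_\nu=\|\dd\nu/\dd\mu\|_{L^2(\mu)}<\infty$.
\end{enumerate}
\end{assumption}

We write $\mu(f)=\int f\,\dd\mu$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the
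norms of $L^2(\mu)$, $L^\infty(\mu)$. Note that $N_\nu\ge1=N_\mu$. The velocity
$v=b-D\nabla\log p$ is locally Lipschitz, and detailed balance means $v=0$. For
a $C^1$ vector field $F$ and a function $f$, set
\[
\delta F=p^{-1}\nabla\cdot(pDF),\qquad \cL_Sf=\delta\nabla f,\qquad
\cE(f)=\mu(\nabla f\cdot D\nabla f).
\]

\subsection{Stratonovich current-type functionals}

\begin{definition}[Current]\label{def:current}
For $F\in C^1(\R^d;\R^d)$, the integral $J_t(F)=\int_0^tF(X_s)\circ\dd X_s$ is
the limit in probability, as $n\to\infty$, of
\begin{equation}\label{eq:sums}
\sum_{i=0}^{n-1}\frac{F(X_{s_i})+F(X_{s_{i+1}})}{2}\cdot(X_{s_{i+1}}-X_{s_i}),
\qquad s_i=\frac{it}{n}.
\end{equation}
\end{definition}

Throughout, $U\not\equiv0$ is a bounded $C^1$ vector field and $\Jb_t=J_t(U)/t$.
The functions $W=v\cdot U$, $Q=U\cdot DU$ and $V_k=kW+k^2Q$ are locally
Lipschitz.

\begin{definition}[Variational bound and Cram\'er transform]\label{def:Lambda}
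For $k,y\in\R$, let
\begin{align*}
\Lambda(k)&=\sup\bigl\{\mu(V_kf^2)-\cE(f):\ f\in C_c^\infty(\R^d),\ \|f\|_2=1\bigr\}
\in(-\infty,\infty],\\
I(y)&=\sup_{k\in\R}\,[ky-\Lambda(k)].
\end{align*}
\end{definition}

\begin{remark}[Test functions]\label{rem:test}
In \cite{BGR}, $\Lambda^J(k)$ is the supremum of the same expression over an
operator domain that contains $C_c^\infty$. Hence $\Lambda\le\Lambda^J$, and our
$I$ is at least their $I^J$. The bounds below therefore imply theirs.
\end{remark}

\subsection{Two classical facts}

The first fact is the time-reversal theorem of Haussmann and Pardoux
\cite[Theorem~2.1]{HP} in the stationary case. That theorem asks for Lipschitz
coefficients and a density that is locally in $H^1$, and Assumption~\ref{ass}
provides both.

\begin{fact}[Time reversal]\label{fact:rev}
Fix $t>0$. Under $\PP^\mu$, the process $\widehat X_s=X_{t-s}$, $0\le s\le t$,
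is a diffusion with the same matrix $D$ and with drift
$\hat b=D\nabla\log p-v$. That is,
$\widehat X_s-\widehat X_0-\int_0^s\hat b(\widehat X_r)\,\dd r$ is a continuous
local martingale in the filtration of $\widehat X$, with covariation matrix
$2Ds$.
\end{fact}

The second is the existence of a positive first Dirichlet eigenfunction on a
ball \cite[Theorem~8.38]{GT}, together with interior regularity
\cite[Theorems~8.8 and~9.19]{GT}.

\begin{fact}[Principal eigenfunction]\label{fact:eig}
Let $O$ be an open ball. Let $A$ be a smooth, symmetric, positive definite
matrix field on $\overline O$, and let $r$ be a Lipschitz function on
$\overline O$. Let $\gamma$ be the infimum of
$\int(\nabla f\cdot A\nabla f-rf^2)\,\dd x$ over $f\in C_c^\infty(O)$ with
$\int f^2\,\dd x=1$. Then some strictly positive $\varphi\in C^2(O)$ satisfies
$\nabla\cdot(A\nabla\varphi)+r\varphi=-\gamma\varphi$.
\end{fact}

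\section{Forward and backward martingales and a first Cram\'er--Chernoff bound}
\label{sec:fb}

Assumption~\ref{ass} is in force and $t>0$ is fixed.

\subsection{The two decompositions of a current}

\begin{lemma}[Lyons--Zheng decomposition]\label{lem:fb}
Let $F$ be a $C^1$ vector field. Under $\PP^\mu$ there are continuous local
martingales $M^F$ and $\widehat M^F$, in the filtrations of $X$ and $\widehat X$
respectively and starting at $0$, such that
\begin{equation}\label{eq:fb}
M^F_t=J_t(F)-\int_0^t(\delta F+v\cdot F)(X_s)\,\dd s,\qquad
\widehat M^F_t=-J_t(F)-\int_0^t(\delta F-v\cdot F)(X_s)\,\dd s .
\end{equation}
Both have quadratic variation $2\int_0^t(F\cdot DF)(X_s)\,\dd s$ at time $t$.
\end{lemma}

\begin{proof}
Let $M^F$ be the It\^o integral of $F(X)$ against the martingale part of $X$.
The It\^o--Stratonovich conversion gives
$J_t(F)=M^F_t+\int_0^t(b\cdot F+\nabla\cdot DF)(X_s)\,\dd s$, and
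$b\cdot F+\nabla\cdot DF=\delta F+v\cdot F$. By Fact~\ref{fact:rev}, the same
computation applies to $\widehat X$ with $-v$ in place of $v$. Reversing the
path changes the sign of the sums \eqref{eq:sums} and leaves $\dd s$-integrals
over $[0,t]$ unchanged.
\end{proof}

\begin{corollary}[Stationary expectation]\label{cor:mean}
If $W\in L^1(\mu)$, then $\Jb_t$ is $\PP^\mu$-integrable and
$\E^\mu[\Jb_t]=\mu(W)$.
\end{corollary}

\begin{proof}
By \eqref{eq:fb}, $J_t(U)=\frac12(M^U_t-\widehat M^U_t)+\int_0^tW(X_s)\,\dd s$.
Since $Q$ is bounded, $M^U$ and $\widehat M^U$ are martingales with mean zero.
\end{proof}

\subsection{Bounding the moment generating function}

\begin{lemma}[Geometric mean bound]\label{lem:key}
For every $k\in\R$ and every $C^1$ vector field $\xi$,
\begin{equation}\label{eq:key}
\E^\nu\Bigl[\exp\Bigl(kJ_t(U)-\int_0^t(\delta\xi+\xi\cdot D\xi+V_k)(X_s)\,\dd s
\Bigr)\Bigr]\le N_\nu .
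\end{equation}
\end{lemma}

\begin{proof}
Put $F=\xi+kU$ and $G=\xi-kU$. By Lemma~\ref{lem:fb}, the stochastic
exponentials of $M^F$ and $\widehat M^G$ at time $t$ are
\begin{align*}
Z&=\exp\Bigl(J_t(F)-\int_0^t(\delta F+v\cdot F+F\cdot DF)(X_s)\,\dd s\Bigr),\\
\widehat Z&=\exp\Bigl(-J_t(G)-\int_0^t(\delta G-v\cdot G+G\cdot DG)(X_s)\,\dd s\Bigr).
\end{align*}
Positive local martingales are supermartingales, so $\E^\mu[Z\mid X_0]\le1$ and
$\E^\mu[\widehat Z]\le1$. We have
\[
F-G=2kU,\qquad F+G=2\xi,\qquad F\cdot DF+G\cdot DG=2\,\xi\cdot D\xi+2k^2Q,
\]
so the random variable in \eqref{eq:key} equals $(Z\widehat Z)^{1/2}$. With
$\rho=\dd\nu/\dd\mu$, the Cauchy--Schwarz inequality gives
\[
\E^\nu\bigl[(Z\widehat Z)^{1/2}\bigr]
=\E^\mu\bigl[\rho(X_0)Z^{1/2}\cdot\widehat Z^{1/2}\bigr]
\le\E^\mu\bigl[\rho(X_0)^2Z\bigr]^{1/2}\,\E^\mu\bigl[\widehat Z\bigr]^{1/2}
\le N_\nu. \qedhere
\]
\end{proof}

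\begin{proposition}[Bound on the moment generating function]\label{prop:mgf}
For every $k\in\R$, we have $\E^\nu[\e^{kJ_t(U)}]\le N_\nu\e^{t\Lambda(k)}$.
\end{proposition}

\begin{proof}
We may assume $\Lambda(k)<\infty$. Fix $R>0$ and apply Fact~\ref{fact:eig} on
$O=\{|x|<2R\}$ with $A=pD$ and $r=p\,(V_k-\Lambda(k))$. The definition of
$\Lambda(k)$ gives $\gamma\ge0$, so
$\cL_S\varphi+V_k\varphi\le\Lambda(k)\varphi$ on $O$. Using a cutoff, choose a
$C^1$ field $\xi$ that equals $\nabla\varphi/\varphi$ near $\{|x|\le R\}$. On
that set,
\[
\delta\xi+\xi\cdot D\xi+V_k=\frac{\cL_S\varphi}{\varphi}+V_k\le\Lambda(k).
\]
Lemma~\ref{lem:key} therefore gives
\[
\E^\nu\Bigl[\e^{kJ_t(U)};\ \max_{s\le t}|X_s|\le R\Bigr]\le N_\nu\e^{t\Lambda(k)} .
\]
Let $R\to\infty$ and use monotone convergence.
\end{proof}

\section{General concentration inequalities}\label{sec:general}

\subsection{Concentration bound for current observables}

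\begin{theorem}[General concentration inequality]\label{thm:main}
Let Assumption~\ref{ass} hold, let $U$ be bounded and $C^1$, and let $t>0$.
Suppose that the stationary mean $m=\E^\mu[\Jb_t]$ exists and is finite. (This
holds, with $m=\mu(W)$, whenever $W\in L^1(\mu)$.) Then for all $a>0$,
\begin{equation}\label{eq:main}
\PP^\nu\bigl(\Jb_t-m\ge a\bigr)\le N_\nu\,\e^{-tI(m+a)},\qquad
\PP^\nu\bigl(\Jb_t-m\le-a\bigr)\le N_\nu\,\e^{-tI(m-a)} .
\end{equation}
\end{theorem}

\begin{proof}
For $k\ge0$, Markov's inequality and Proposition~\ref{prop:mgf} give
\[
\PP^\nu(\Jb_t-m\ge a)\le N_\nu\,\e^{-t[k(m+a)-\Lambda(k)]}.
\]
Jensen's inequality and Proposition~\ref{prop:mgf} with $\nu=\mu$ give
$\Lambda(k)\ge km$ for every $k$. So for $k<0$ the right side above is at least
$1$, and the inequality still holds. Optimizing over $k\in\R$ proves the first
bound. Replacing $U$ by $-U$ turns $m$ into $-m$ and $\Lambda(k)$ into
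$\Lambda(-k)$, which proves the second.
\end{proof}

Adding the two inequalities gives the two-sided bound
\cite[Corollary~4.2]{BGR}.

\begin{corollary}[Sub-Gaussian bound under detailed balance]\label{cor:db}
Let Assumption~\ref{ass} hold with $v=0$, and let $U$ be bounded and $C^1$. Then
for all $t,a>0$,
\[
\PP^\nu(\Jb_t\ge a)\le N_\nu\exp\Bigl(-\frac{ta^2}{4\|Q\|_\infty}\Bigr).
\]
\end{corollary}

\begin{proof}
Here $W=0$, so $m=0$ and $\Lambda(k)\le k^2\|Q\|_\infty$. Take
$k=a/(2\|Q\|_\infty)$ in the definition of $I(a)$.
\end{proof}

\subsection{Periodic and reflecting boundaries}

The proof on $\R^d$ is now complete. Assumption~2.1 of \cite{BGR} also mentions
bounded domains, and \cite{BG} specifies periodic or reflecting boundaries. We
record the changes needed there. The rest of the paper does not depend on this
subsection.

Let $E$ be a flat torus, or the closure of a smooth bounded domain with outer
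normal $n$. Consider the diffusion with conormal reflection \cite{LS},
\begin{equation}\label{eq:refl}
\dd X_s=b(X_s)\,\dd s+\sigma\,\dd B_s-Dn(X_s)\,\dd\ell_s ,
\end{equation}
where $\ell$ is the boundary local time. On the torus all boundary terms are
absent. Let $\mathcal D=\{u\in C^2(E):n\cdot D\nabla u=0\text{ on }\partial E\}$,
and let $\cL^\pm=\cL_S\pm v\cdot\nabla$. We use the following standard results.
\begin{enumerate}
\item[(a)] For $\alpha>0$ and smooth $f$, the equations $(\alpha-\cL^\pm)u=f$
have solutions in $\mathcal D$. For Lipschitz $V$, the operator $\cL_S+V$ has an
eigenfunction $\varphi\in\mathcal D$, strictly positive on $E$, whose eigenvalue
is the supremum of $\mu(Vf^2)-\cE(f)$ over $f\in C^\infty(E)$ with $\|f\|_2=1$.
These are the Neumann forms of Schauder theory and of Fact~\ref{fact:eig}; see
\cite[Sections~6.7 and~8.12]{GT}.
\item[(b)] For any Lipschitz drift,
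$\ell_s=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\int_0^s
\mathbf 1\{\mathrm{dist}(X_r,\partial E)<\varepsilon\}\,\dd r$ almost surely.
This is \cite[Chapter~VI, Theorem~1.7 and Corollary~1.9]{RY} applied to the
distance from the boundary.
\end{enumerate}

\begin{proposition}[Bounded state spaces]\label{prop:bounded}
Let Assumption~\ref{ass} hold on $E$ with the dynamics \eqref{eq:refl}, with $p$
smooth and positive up to the boundary, and let $U\in C^1(E;\R^d)$. Take
$C^\infty(E)$ as the class of test functions. Then Corollary~\ref{cor:mean} and
Proposition~\ref{prop:mgf} remain true. Hence so do Theorem~\ref{thm:main},
Corollary~\ref{cor:db} and the results of Section~\ref{sec:poincare}.
\end{proposition}

\begin{proof}
We first identify the reversed process. If $u,u'\in\mathcal D$, then
$uu'\in\mathcal D$. Invariance gives $\mu(\cL^+(uu'))=0$ and Green's formula
gives $\mu(\cL_S(uu'))=0$, so $\mu(v\cdot\nabla(uu'))=0$. As $\cL_S$ is
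symmetric on $\mathcal D$, it follows that $\mu(u'\cL^+u)=\mu(u\cL^-u')$. By (a)
and It\^o's formula, the diffusions \eqref{eq:refl} with drifts $b$ and $\hat b$
have adjoint resolvents in $L^2(\mu)$, and hence adjoint semigroups. By the
Markov property, $\widehat X$ is therefore the stationary diffusion
\eqref{eq:refl} with drift $\hat b$. By (b), its local time is
$\ell_t-\ell_{t-s}$.

Both right-hand sides in \eqref{eq:fb} thus gain the same term
$\int_0^t(n\cdot DF)(X_s)\,\dd\ell_s$. It cancels in the proof of
Corollary~\ref{cor:mean}. In the proof of Lemma~\ref{lem:key} it adds
$2\int_0^t(n\cdot D\xi)(X_s)\,\dd\ell_s$ to $\log(Z\widehat Z)$. Take
$\xi=\nabla\varphi/\varphi$, with $\varphi$ from (a) for $V=V_k$. Then this term
vanishes and $\delta\xi+\xi\cdot D\xi+V_k=\Lambda(k)$ on all of $E$, which gives
Proposition~\ref{prop:mgf}.
\end{proof}

\section{Concentration bounds via functional inequalities}\label{sec:poincare}

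In this section we also assume that, for some $\lambda>0$, all test functions
satisfy
\begin{equation}\label{eq:PI}
\lambda\,\Var_\mu(f)\le\cE(f),
\end{equation}
and that $W$ is bounded. For unbounded $W$ the scale parameters of
\cite[Theorems~5.2 and~5.3]{BGR} are infinite and those bounds are trivial. By
Corollary~\ref{cor:mean}, $m=\mu(W)$.

\subsection{One estimate for bounded potentials}

\begin{lemma}[Poincar\'e bound]\label{lem:poincare}
Assume \eqref{eq:PI}, and let $\|V-\mu(V)\|_\infty<\lambda$. Then every test
function $f$ with $\|f\|_2=1$ satisfies
\[
\mu(Vf^2)-\cE(f)\le\mu(V)+\frac{\Var_\mu(V)}{\lambda-\|V-\mu(V)\|_\infty}.
\]
\end{lemma}

\begin{proof}
We may assume $\mu(V)=0$. Put $g=f-\mu(f)$. Since $|\mu(f)|\le1$,
\[
\mu(Vf^2)-\cE(f)=2\mu(f)\mu(Vg)+\mu(Vg^2)-\cE(f)
\le2\|V\|_2\|g\|_2-(\lambda-\|V\|_\infty)\|g\|_2^2 .
\]
Maximize the right side over $\|g\|_2$.
\end{proof}

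\subsection{Explicit bounds for the empirical current}

Let $s_W$ and $s_Q$ be the standard deviations of $W$ and $Q$ under $\mu$. Let
$w=\|W-m\|_\infty$ and $q=\|Q-\mu(Q)\|_\infty$. The two sets of parameters in
\cite{BGR} are
\begin{align*}
c_1&=\frac w\lambda, &
\sigma_1^2&=2\|Q\|_\infty+\frac{2s_W^2}{\lambda},\\
c_2&=\frac{w+\sqrt{w^2+4\lambda q}}{2\lambda}, &
\sigma_2^2&=2\mu(Q)+\frac2\lambda\Bigl(s_W+\frac{s_Q}{c_2}\Bigr)^2 .
\end{align*}
Note that $\lambda c_2^2=wc_2+q$, so $1/c_2$ is their $k^*_{\max}$. If $c_2=0$,
then $W$ and $Q$ are constant and we read $s_Q/c_2$ as $0$.

\begin{theorem}[Sub-gamma and Bernstein bounds]\label{thm:explicit}
Let Assumption~\ref{ass} and \eqref{eq:PI} hold. Let $U$ be bounded and $C^1$,
with $W$ bounded. Put $h(u)=1+u-\sqrt{1+2u}$. Then for $i\in\{1,2\}$, all
$t,a>0$ and either sign,
\[
\PP^\nu\bigl(\pm(\Jb_t-m)\ge a\bigr)
\le N_\nu\exp\Bigl[-t\,\frac{\sigma_i^2}{c_i^2}\,
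h\Bigl(\frac{c_ia}{\sigma_i^2}\Bigr)\Bigr]
\le N_\nu\exp\Bigl[-\frac{ta^2}{2(\sigma_i^2+c_ia)}\Bigr].
\]
When $c_i=0$, the middle expression is read as its limit, which equals the last
one.
\end{theorem}

\begin{proof}
The parameters do not change under $U\mapsto-U$, so it suffices to treat the
plus sign. We claim that
\begin{equation}\label{eq:subgamma}
\Lambda(k)\le km+\frac{\sigma_i^2k^2}{2(1-c_ik)}
\qquad\text{for }k\ge0\text{ with }c_ik<1 .
\end{equation}
For $i=1$, bound $Q$ by $\|Q\|_\infty$ and apply Lemma~\ref{lem:poincare} to
$V=kW$. This gives
\[
\Lambda(k)\le km+k^2\|Q\|_\infty+\frac{k^2s_W^2}{\lambda(1-c_1k)} .
\]
For $i=2$, apply the lemma to $V=V_k$. If $c_2=0$, then $V_k$ is constant and
the claim is immediate. Otherwise $k<1/c_2$, so the standard deviation of $V_k$
is at most $k(s_W+s_Q/c_2)$, and
$\|V_k-\mu(V_k)\|_\infty\le k(w+q/c_2)=\lambda c_2k$. Hence
\[
\Lambda(k)\le km+k^2\mu(Q)+\frac{k^2(s_W+s_Q/c_2)^2}{\lambda(1-c_2k)} .
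\]
In both cases \eqref{eq:subgamma} follows, because $1\le1/(1-c_ik)$.

The rest is the usual sub-gamma computation \cite[Section~2.4]{BLM}. If $c_i>0$,
put $u=c_ia/\sigma_i^2$ and $k=(1-(1+2u)^{-1/2})/c_i$. Then
\[
I(m+a)\ge ka-\frac{\sigma_i^2k^2}{2(1-c_ik)}=\frac{\sigma_i^2}{c_i^2}\,h(u),
\qquad
h(u)=\frac{u^2}{1+u+\sqrt{1+2u}}\ge\frac{u^2}{2(1+u)} .
\]
If $c_i=0$, take $k=a/\sigma_i^2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Finite-time upper bound on the variance}

\begin{corollary}[Variance bound]\label{cor:var}
Under the assumptions of Theorem~\ref{thm:explicit}, for all $t>0$,
\[
\Var_\mu(\Jb_t)\le\frac2t\Bigl(\mu(Q)+\frac{s_W^2}{\lambda}\Bigr).
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:mgf} with $\nu=\mu$ and Lemma~\ref{lem:poincare} with
$V=V_k$ give, as $k\to0$,
\[
\log\E^\mu\bigl[\e^{k(J_t(U)-tm)}\bigr]
\le tk^2\bigl(\mu(Q)+s_W^2/\lambda\bigr)+O(|k|^3).
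\]
The left side is thus finite near $0$, where it equals
$\frac12k^2t^2\Var_\mu(\Jb_t)+O(|k|^3)$. Compare the coefficients of $k^2$.
\end{proof}

\section{Conclusion}

\subsection{Summary}

The concentration inequality of \cite{BGR} follows from the identity
\eqref{eq:identity}, the Cauchy--Schwarz inequality and one choice of the field
$\xi$. The identity also explains the potential $kW+k^2Q$. The term $kW$ comes
from the difference between the forward and backward drifts, and $k^2Q$ comes
from the quadratic variation that the two directions share. Since the
eigenfunction is taken on a ball, Theorem~\ref{thm:main} needs no operator
domains and no spectral gap. Nor does it need $\Lambda(k)$ to be attained or
differentiable.

\subsection{Open questions}

The algebra behind \eqref{eq:identity} does not use that $D$ is constant. This
suggests treating multiplicative noise in the same way, which we have not
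pursued. Degenerate noise appears to need more. As in \cite{BGR}, the velocity
$v$ enters the rate only through $W$, so the bound cannot detect the faster
mixing that $v$ may cause. It would be interesting to know whether another
pairing of forward and backward martingales can.

\end{document}
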